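# Lasso Guarantees for Sparse Vector Autoregressions with Arbitrarily Many Omitted Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasso theory for time series usually takes sparsity of the best linear predictor as a hypothesis. This hypothesis can fail as soon as one coordinate of a sparse vector autoregression (VAR) goes unrecorded. We study what can then be learned. Consider a stable VAR driven by independent subweibull shocks. Suppose that the eigenvalues of its spectral density lie within a ratio $(1+\kappa)^2/(1-\kappa)^2$, and that balls of radius $r$ in its partial correlation graph have $O(D^r)$ vertices. Any $p$ of its series are observed for $T$ periods, and arbitrarily many are omitted. Put $\nu=\log(\kappa^{-2})/\log D$. Once $T$ exceeds a power of $\log p$, the lasso estimates the best linear predictor of each series from the entire observed past with squared error $O\{(\log(pT)/T)^{\nu/(\nu+1)}\}$. No mixing condition is needed. For $p\ge T$ and integer $D\ge2$, this rate is minimax. For Gaussian shocks and the error averaged over the observed series, an exponential time estimator attains the larger exponent $2\nu/(2\nu+1)$. However, if $\nu\ge1$, $D\ge 2$ and the planted clique hypothesis holds, no polynomial time estimator improves on the lasso's exponent when $p=6T$.

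## 1 Introduction

High dimensional time series can be analyzed from short records when each variable interacts with few others. For a fully observed sparse Gaussian VAR, Basu and Michailidis [2] showed that the lasso needs a sample size only logarithmic in the dimension. In practice, the recorded series are usually a small part of the system that generates them.

Wong, Li and Tewari [24] stressed that a subset of the coordinates of a VAR is generally not a VAR. They proved lasso guarantees for the best linear predictor of a stationary mixing process, assuming that this predictor is sparse. But omitting variables destroys sparsity too. In their Examples 2 and 4, a single omitted series can make a whole equation dense, and their bounds then require more observations than series.

This leaves open the question behind those examples. Suppose that only the underlying system is sparse, and that nothing is known about how much of it is missing. Can the observed series still be forecast from a short record? If so, at what rate, and is the lasso the right method?

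The answer depends on two numbers: the conditioning $\kappa$ of the system and the growth rate $D$ of its graph. Write $\nu=\log(\kappa^{-2})/\log D$ and $\varepsilon=\log(pT)/T$. Under the assumptions of Section 2.2, we prove the following.

1. The lasso has squared error $O(\varepsilon^{\nu/(\nu+1)})$ for every observed series, whatever the number of omitted series (Theorem 2). The shocks may be heavy tailed or discrete.
2. For $p\ge T$ and integer $D\ge2$, no estimator has a better rate for a single series (Theorem 3). Omission thus turns a parametric problem into one with a nonparametric rate.
3. For the average error over all series and Gaussian shocks, exhaustive search attains the faster rate $\varepsilon^{2\nu/(2\nu+1)}$ (Theorem 4).
4. For $\nu\ge1$, $D\ge2$ and $p=6T$, a polynomial time estimator with a better exponent than the lasso for the average error would detect planted cliques (Theorem 5).

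For a contractive VAR(1) with isotropic shocks, we also find the exact exponent in terms of the maximum degree alone. This requires a sharp decay inequality for the predictor (Proposition 2).

### 1.1 Summary of Related Work on Partially Observed Systems

The guarantees in [2, 24], and heavy tailed extensions such as [15], impose structure on the parameter being estimated. Mixing assumptions raise a separate difficulty. Mixing coefficients can depend on the dimension [16], and an autoregression with discrete shocks need not mix at all [1].

Sparse plus low rank methods [8, 17] treat a limited number of latent variables under identifiability conditions. Geiger et al. [13] and Salehkaleybar et al. [23] study when the observed block of the transition matrix, or its support, is identifiable. Dalle and de Castro [10] give minimax bounds when entries are sampled at random, so that no series is permanently hidden. Closest in aim is Fattahi [12], who estimates the Markov parameters of a partially observed input-output system by $\ell_1$ regularization from logarithmically many samples. We are not aware of earlier minimax rates or computational lower bounds for forecasting with an unrestricted number of omitted series.

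Several of our tools are borrowed. Proposition 1 applies the polynomial approximation argument of Demko, Moss and Smith [11]. Proposition 2 sharpens, in our setting, the exponential weighting method of Combes and Thomas [9]. Rates of a similar form are known for regression over $\ell_q$ balls [22]; here approximate sparsity is a conclusion, and for $\nu\le1$ the predictor need not have bounded $\ell_1$ norm. Planted clique reductions in estimation go back to [3]. Ours uses the Gaussianization step of [20, 7], and related uses of random rotations and sign patterns appear in [5, 6].

### 1.2 Organization of the Paper

Section 2 gives the setting and a deterministic bound for the lasso. Section 3 treats individual series and gives examples. Section 4 treats the average error. Proofs are in the appendices.

## 2 Preliminaries

Let $(Z_t)_{t\in\mathbb Z}$ be a centered stationary process in $\mathbb R^N$. Index its entries by $V=[N]\times\mathbb Z$, and let $\Sigma$ be its covariance operator on $\ell^2(V)$. Only the series in a set $O\subseteq[N]$ of size $p$ are observed. The number $N$ is finite, unknown and unrestricted.

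Let $P=O\times\{t<0\}$ be the observed past. For $i\in O$, the target is

$$\theta_i^*=\arg\min_{\theta\in\ell^2(P)}R_i(\theta),\qquad R_i(\theta)=\mathbb E\Big(Z_{(i,0)}-\sum_{u\in P}\theta_uZ_u\Big)^2 .$$

These vectors are the columns of $\Theta^*$.

Put $L=\lceil\log^2T\rceil$. We observe $Z^O_t$ for $1-L\le t\le T$. The matrices $Y\in\mathbb R^{T\times p}$ and $X\in\mathbb R^{T\times pL}$ have rows $Z_t^O$ and $(Z^O_{t-1},\dots,Z^O_{t-L})$. The lasso is

$$\hat\theta_i\in\arg\min_{\theta\in\mathbb R^{pL}}\ \frac1T\|Y_{:i}-X\theta\|_2^2+\lambda\|\theta\|_1,\tag{1}$$

extended by zero beyond lag $L$.

### 2.1 Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and a prime for the transpose. The block of $\Theta$ at lag $l$ is $\Theta_{[l]}$, and $\|\Theta\|_{\rm lag}=\sum_l\|\Theta_{[l]}\|$. Set $\hat\Gamma=X'X/T$. The subweibull norm of [24] is $\|\eta\|_{\psi_\gamma}=\sup_{q\ge1}q^{-1/\gamma}(\mathbb E|\eta|^q)^{1/q}$.

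Constants $c,C,T_0,\Lambda_0$ depend only on the parameters $\kappa,D,C_0,d,\gamma,K$ below. They never depend on $N$, $O$ or $p$.

### 2.2 Tail, Stability and Sparsity Assumptions

**Assumption 1.** $Z$ is a stable VAR, $Z_t=\sum_{l=1}^dA_lZ_{t-l}+G\eta_t$, with $G$ invertible. The $\eta_t$ are iid. Their coordinates are independent, centered, of unit variance, and have $\psi_\gamma$ norm at most $K$ for some $\gamma\in(0,1]$.

**Assumption 2.** $mI\preceq\Sigma\preceq MI$, where $m=(1+\kappa)^{-2}$, $M=(1-\kappa)^{-2}$ and $\kappa\in(0,1)$.

Assumption 2 bounds the spectral density above and below, as in [2]. After rescaling, every VAR in Assumption 1 satisfies it for some $\kappa$. It makes estimation error equivalent to excess prediction risk:

$$m\|\theta-\theta_i^*\|_2^2\le R_i(\theta)-R_i(\theta_i^*)\le M\|\theta-\theta_i^*\|_2^2.\tag{2}$$

Define $(Bx)_t=\sum_lA_lx_{t-l}$. Then $\Omega:=\Sigma^{-1}=(I-B)'(GG')^{-1}(I-B)$. The *partial correlation graph* joins distinct $u,v\in V$ when $\Omega_{uv}\ne0$. Each edge spans at most $d$ time steps.

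**Assumption 3.** For some $D>1$ and all integers $r\ge0$, every ball of radius $r$ in this graph has at most $C_0D^r$ vertices.

We also consider an alternative stated in terms of the transition matrix.

**Assumption 3′.** $d=1$, $G=I$ and $\|A\|\le\kappa$, where $A=A_1$. For some integer $D\ge2$ and each $i$, at most $D+1$ indices $j\ne i$ have $A_{ij}\neq0$ or $A_{ji}\ne0$.

The conditions $d=1$, $G=I$ and $\|A\|\le\kappa$ imply Assumption 2. Throughout,

$$\nu=\frac{\log(\kappa^{-2})}{\log D},\qquad\varepsilon=\frac{\log(pT)}T .$$

The upper bounds require

$$T\ge T_0\quad\text{and}\quad T\ge\{\log(pT)\}^{4/\gamma},\tag{3}$$

which implies $\varepsilon\le T^{-3/4}$.

### 2.3 A Master Theorem

As in [19, 24], $\hat\Gamma$ satisfies the lower restricted eigenvalue condition RE$(\alpha,\tau)$ if $v'\hat\Gamma v\ge\alpha\|v\|_2^2-\tau\|v\|_1^2$ for all $v$. The following is a variant of the standard lasso bound [4, 19]. It allows the residual to be correlated with the regressors.

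**Theorem 1.** Let $\beta$ have at most $k$ nonzero entries. Suppose $X'(Y_{:i}-X\beta)/T=g+h$, where $\|g\|_\infty\le\lambda/4$ and $\|h\|_2\le b$. If RE$(\alpha,\tau)$ holds with $\alpha>0$ and $32\tau(\sqrt k+b/\lambda)^2\le\alpha$, then

$$\|\hat\theta_i-\beta\|_2\le4(\lambda\sqrt k+b)/\alpha .$$

### 2.4 Proof Strategies

The predictor is obtained by inverting a principal submatrix of $\Omega$. That submatrix is sparse and well conditioned, whichever series are omitted. The coefficients beyond graph distance $r$ therefore have squared norm $O(\kappa^{2r})$. Estimating the others costs $O(D^r\varepsilon)$, and balancing the two gives the exponent $\nu/(\nu+1)$. A hidden tree shows that the balance cannot be improved.

For the average error, the equations share parameters. A path of length $2r$ between observed vertices stays within distance $r$ of the observed set. So $O(D^r)$ parameters per series give squared error $O(\kappa^{4r})$. To show that this gain is computationally inaccessible, we use hidden fast Hadamard transforms to encode a planted clique.

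## 3 Subweibull VARs with Omitted Variables

We begin with two properties of the population predictor.

**Proposition 1 (Locality).** Under Assumptions 1 and 2, for every $O$, $i\in O$ and integer $r\ge0$, the part of $\theta_i^*$ outside the ball of radius $r$ around $(i,0)$ has $\ell_2$ norm at most $2(M/m)\kappa^r$. Moreover, $\|\Theta^*\|_{\rm lag}\le C_1:=2dM/\{m(1-\kappa)\}$.

Under Assumption 3′, one edge of the partial correlation graph can span two links of $A$. Proposition 1 then gives decay of only $\sqrt\kappa$ per link. The correct factor is $\kappa$.

**Proposition 2 (Locality, Bounded Degree Case).** Under Assumptions 1 and 3′, for every $O$, $i\in O$ and integer $r\ge1$, there is a set $S\subset P$ with lags at most $r+1$ such that

$$|S|\le3(r+1)D^{r+1},\qquad\|(\theta_i^*)_{S^c}\|_2^2\le C(r+1)\kappa^{2r}.$$

The next two results supply the conditions of Theorem 1.

**Proposition 3 (Deviation Bound).** Suppose Assumptions 1 and 2 and (3) hold. Fix $i$ and $\beta\in\mathbb R^{pL}$ with $\|\beta\|_{\rm lag}\le C_1$, and let $w=Y_{:i}-X\beta$. With probability at least $1-(pT)^{-3}$,

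$$\|X'w-\mathbb EX'w\|_\infty/T\le C\sqrt\varepsilon .$$

**Proposition 4 (RE).** Suppose Assumptions 1 and 2 and (3) hold. With probability at least $1-(pT)^{-2}$, $\hat\Gamma$ satisfies RE$(c,CL\varepsilon)$.

### 3.1 Estimation and Prediction Errors

**Theorem 2 (Lasso Guarantee).** Suppose Assumptions 1 and 2 and (3) hold, and let $\lambda=\Lambda\sqrt\varepsilon$ with $\Lambda\ge\Lambda_0$. For every $N$ and $O$, the following bounds hold with probability at least $1-(pT)^{-1}$.

(a) Under Assumption 3,
$$\max_{i\in O}\|\hat\theta_i-\theta_i^*\|_2^2\le C\Lambda^2\varepsilon^{\nu/(\nu+1)}.$$

(b) Under Assumption 3′, the same bound holds with an extra factor $\log T$.

By (2), these bounds also hold for the excess risk $R_i(\hat\theta_i)-R_i(\theta_i^*)$.

**Theorem 3 (Lower Bound).** Let $\kappa\in(0,1)$, let $D\ge2$ be an integer, and suppose $p\ge T\ge\max(T_0,\log p)$. For every estimator $\tilde\theta$, there are a Gaussian VAR and a set of $p$ observed series such that

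$$\mathbb P\big(\|\tilde\theta-\theta_1^*\|_2^2\ge c\,\varepsilon^{\nu/(\nu+1)}\big)\ge\tfrac12 .$$

This VAR satisfies Assumptions 2 and 3′, and Assumption 3 with $C_0=4$.

**Remark 1.** Suppose $C_0\ge4$ and $K$ is large enough to admit Gaussian shocks. Wherever both theorems apply, the lasso is minimax up to a constant under Assumption 3, and up to a factor $\log T$ under Assumption 3′. It uses no information about the graph or the omitted series.

### 3.2 Examples

**Example 1 (Sparse VAR).** Let $G$ be diagonal. Suppose each equation has at most $a$ nonzero coefficients, and each series occurs as a regressor at most $b$ times, with $ab\ge2$. The graph is then covered by cliques of size at most $a+1$, with each vertex in at most $b+1$ of them. A shortest path in this union of cliques never uses one clique twice in a row. So at most $(b+1)a(ab)^{r-1}\le2(ab)^r$ vertices lie at distance $r\ge1$ in the union. Assumption 3 thus holds with $D=ab$ and $C_0=4$. Theorem 2(a) applies to every subset of the series, and the transition matrices need not be contractions.

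**Example 2 (Noisy Linear Transformations).** Let $S_t=FS_{t-1}+\eta_t^{(1)}$ be stable, and observe only $U_t=JS_t+\sigma\eta_t^{(2)}$ with $\sigma>0$. The pair $(S_t,U_t)$ is a VAR, and $\Theta^*$ is the steady state Kalman predictor. If the rows and columns of $F$ and $J$ have boundedly many nonzero entries, the count in Example 1 applies. For a fixed $\kappa$, the lasso learns this predictor at a rate free of the state dimension.

**Example 3 (Spatial Systems).** For finite range interactions on a lattice, balls grow polynomially. Every $D>1$ is then admissible, and the rate is $O(\varepsilon^{1-\delta})$ for each fixed $\delta>0$.

## 4 Gaussian VARs under the Average Error

We now use the loss $p^{-1}\|\hat\Theta-\Theta^*\|_F^2$. Theorem 2 bounds it for the lasso, but Theorem 3 no longer applies.

**Theorem 4 (A Faster Rate).** Suppose Assumptions 1–3 and (3) hold with Gaussian shocks. There is an estimator $\tilde\Theta$, depending on $\kappa,D,C_0,d$, such that with probability at least $1-(pT)^{-1}$,

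$$p^{-1}\|\tilde\Theta-\Theta^*\|_F^2\le C\varepsilon^{2\nu/(2\nu+1)}.$$

This estimator searches an exponentially large list. To study efficient methods, we count arithmetic, elementary functions, and Gaussian or uniform draws as unit operations.

**Planted Clique Hypothesis.** Fix $\xi\in(0,1/2)$ and let $k=\lfloor T^\xi\rfloor$. Consider testing the random graph $G(2T,1/2)$ against the same graph with a clique planted on $2k$ uniformly chosen vertices. No randomized polynomial time test has error probabilities summing to at most $1/2$ for all large $T$.

**Theorem 5 (Computational Lower Bound).** Assume the planted clique hypothesis. Let $D\ge2$, $C_0\ge32$, $p=6T$ and

$$\vartheta>\max\Big\{\frac\nu{\nu+1},\frac12\Big\}.$$

No randomized polynomial time estimator satisfies $\mathbb P(p^{-1}\|\hat\Theta-\Theta^*\|_F^2\le T^{-\vartheta})\ge2/3$ for all large $T$, all Gaussian VAR(1) models obeying Assumptions 2 and 3, and all sets of $p$ observed series.

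**Remark 2.** Take $\kappa=1/2$ and $D=2$. The minimax exponent for one series is $2/3$. For the average error, the exponent $4/5$ is attainable. In the setting of Theorem 5, the lasso's $2/3$ is the best possible in polynomial time.

**Remark 3.** Two questions about the average error remain open. We do not know whether the exponent in Theorem 4 is optimal. For $\nu<1$, our results only place the best polynomial time exponent between $\nu/(\nu+1)$ and $1/2$. This still gives a computational gap whenever $\nu>1/2$.

## Appendix A. Proof of the Master Theorem

Let $v=\hat\theta_i-\beta$, and let $S$ be the support of $\beta$. Comparing the objective (1) at $\hat\theta_i$ and at $\beta$ gives

$$v'\hat\Gamma v\le2v'(g+h)+\lambda(2\|v_S\|_1-\|v\|_1).$$

With $Q=2(b+\lambda\sqrt k)$, it follows that

$$v'\hat\Gamma v+\tfrac\lambda2\|v\|_1\le Q\|v\|_2 .$$

In particular $\|v\|_1\le2Q\|v\|_2/\lambda$. The RE condition now gives

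$$v'\hat\Gamma v\ge(\alpha-4\tau Q^2/\lambda^2)\|v\|_2^2\ge\tfrac\alpha2\|v\|_2^2 .$$

Hence $\|v\|_2\le2Q/\alpha$. ∎

## Appendix B. Proofs of the Locality Bounds

Let $H=V\setminus P$ and $v=(i,0)$. Let $x=\Omega_{HH}^{-1}e_v$, extended by zero to $P$. The vector $w=\Omega x$ has $w_H=e_v$, and $\Sigma w=x$ vanishes on $P$. So $Z_v+\sum_{u\in P}w_uZ_u$ is uncorrelated with the observed past, which means that $\theta_i^*=-w_P$. Equivalently,

$$\Theta^*=\Theta(\Omega):=-\Omega_{PH}\Omega_{HH}^{-1}E,\tag{4}$$

where $E$ embeds $\mathbb R^O$ into $\ell^2(H)$ at time $0$.

**Proof of Proposition 1.** The spectrum of $\Omega_{HH}$ lies in $[1/M,1/m]$, and $(\sqrt{M/m}-1)/(\sqrt{M/m}+1)=\kappa$. The Chebyshev polynomial of degree $r$ for this interval, normalized to equal $1$ at zero, has the form $1-zq_r(z)$ with $\deg q_r\le r-1$ and $q_0=0$. It is bounded by $2\kappa^r$ on the interval. Therefore

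$$\Theta^{(r)}(\Omega):=-\Omega_{PH}\,q_r(\Omega_{HH})E\quad\text{satisfies}\quad\|\Theta(\Omega)-\Theta^{(r)}(\Omega)\|\le2(M/m)\kappa^r.\tag{5}$$

Column $i$ of $\Theta^{(r)}$ is supported within distance $r$ of $(i,0)$. This proves the first claim.

Also, $\Theta^{(r)}$ vanishes at lags above $dr$. Hence $\|\Theta^*_{[l]}\|\le2(M/m)\kappa^{\lfloor(l-1)/d\rfloor}$, and summing over $l$ proves the second claim. ∎

This argument applies to $\Theta(\Omega)$ for any symmetric $\Omega$ with spectrum in $[1/M,1/m]$ and time bandwidth $d$.

**Proof of Proposition 2.** Here $\Omega=(I-B)'(I-B)$ and $\|B\|\le\kappa$. In this proof, distance refers to the undirected graph of the nonzero entries of $B$.

Put $\rho(u)=\min\{\mathrm{dist}(u,v),r\}$, viewed as a diagonal operator. Split $B=B_-+B_0+B_+$ according to whether an entry $B_{uu'}$ has $\rho(u)-\rho(u')$ equal to $-1$, $0$ or $1$. For real $t$,

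$$B(t):=e^{\mathrm it\rho}Be^{-\mathrm it\rho}=e^{-\mathrm it}B_-+B_0+e^{\mathrm it}B_+$$

has norm at most $\kappa$.

Let $W=e^{a\rho}$ with $1\le e^a<1/\kappa$. Then $WBW^{-1}=U+R$ and $W^{-1}BW=U-R$, where

$$U=\frac{\cosh a+1}2B(0)-\frac{\cosh a-1}2B(\pi),\qquad R=\frac{\sinh a}{2\mathrm i}\{B(\pi/2)-B(-\pi/2)\}.$$

These are real operators, with $\|U\|\le\kappa\cosh a$ and $\|R\|\le\kappa\sinh a$. For $y=Wx$,

$$\begin{aligned}\langle W^2x,\Omega x\rangle&=\langle(I-U+R)y,(I-U-R)y\rangle\\&=\|(I-U)y\|_2^2-\|Ry\|_2^2\\&\ge\{(1-\kappa\cosh a)^2-\kappa^2\sinh^2a\}\|y\|_2^2\\&=(1-\kappa e^a)(1-\kappa e^{-a})\|y\|_2^2 .\end{aligned}$$

The left side equals $x_v\le M$, because $x$ is supported on $H$ and $(\Omega x)_H=e_v$.

Choose $\kappa e^a=1-(1-\kappa)/(r+1)$. Then $e^{-ar}\le e\kappa^r$, and

$$\sum_{\mathrm{dist}(u,v)\ge r}x_u^2\le e^{-2ar}\|y\|_2^2\le\frac{e^2M(r+1)\kappa^{2r}}{(1-\kappa)^2}.$$

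Let $S$ consist of the elements of $P$ within distance $r+1$ of $v$. The operator $\Omega$ only links vertices at distance at most $2$, and $\|\Omega\|\le4$. Since $\theta_i^*=-(\Omega x)_P$, the tail bound follows.

Finally, $S$ involves at most $r+1$ lags. It involves at most $1+(D+1)\sum_{j=0}^rD^j\le3D^{r+1}$ series. ∎

## Appendix C. Proofs for Subweibull VARs

### C.1 Two Probability Inequalities

We have $Z=\Psi\eta$, where $\Psi=(I-B)^{-1}G$ and $\Psi\Psi'=\Sigma$. So $Y$, and each of its columns, is the image of $\eta$ under an operator of norm at most $\sqrt M$. For a fixed $\Theta$ with $pL$ rows, the triangle inequality over lags shows that $X\Theta=F\eta$, where

$$\|F\|\le\sqrt M\|\Theta\|_{\rm lag},\qquad mT\|\Theta\|_F^2\le\|F\|_F^2\le MT\|\Theta\|_F^2.\tag{6}$$

The second statement uses $\|F\|_F^2=\mathbb E\|X\Theta\|_F^2$.

**Fact 1** ([14, Proposition 1.1])**.** Let $\eta$ have independent centered coordinates with $\psi_\gamma$ norm at most $K$, where $\gamma\in(0,1]\cup\{2\}$. For every matrix $Q$ and $t>0$,

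$$\mathbb P(|\eta'Q\eta-\mathbb E\eta'Q\eta|>t)\le2\exp\Big[-c\min\Big\{\frac{t^2}{\|Q\|_F^2},\Big(\frac t{\|Q\|}\Big)^{\gamma/2}\Big\}\Big],$$

where $c$ depends only on $\gamma$ and $K$.

We apply this to $Q=F_1'F_2$ for finite rank operators on infinitely many coordinates. This is justified by truncating $\eta$. Truncation does not increase either norm, and the quadratic forms converge in $L^1$.

**Lemma 1.** Under Assumption 1, every nonzero finite rank operator $F$ satisfies

$$\mathbb P\big(\|F\eta\|_2^2\le\|F\|_F^2/96\big)\le3\exp(-c\|F\|_F^2/\|F\|^2).$$

*Proof.* Let $\varphi_j$ be the characteristic function of coordinate $j$ of $\eta$. Third moments are bounded, so there is a constant $a\in(0,1]$ with $|\varphi_j(t)|\le e^{-t^2/4}$ for $|t|\le2a$. Put $\psi(t)=\min\{|t|,(2a-|t|)_+\}$. This function is 1-Lipschitz, and $|\varphi_j(t)|\le e^{-\psi(t)^2/4}$ for all $t$.

Rescale so that $\|F\|=a$, and write $f_j$ for the columns of $F$. For a standard Gaussian vector $g$, let $\Phi(g)^2=\sum_j\psi(f_j'g)^2$. Then

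$$\mathbb Ee^{-\|F\eta\|_2^2/2}=\mathbb E\prod_j\varphi_j(f_j'g)\le\mathbb Ee^{-\Phi^2/4}.$$

Since $\|f_j\|_2\le a$,

$$\mathbb E\Phi^2\ge\|F\|_F^2\,\mathbb E[g_1^2;|g_1|\le1]\ge\|F\|_F^2/6 .$$

The function $\Phi$ is 1-Lipschitz. The Gaussian Poincaré inequality gives $(\mathbb E\Phi)^2\ge\|F\|_F^2/6-1$, and Gaussian concentration gives $\mathbb P(\Phi\le\mathbb E\Phi/2)\le e^{-(\mathbb E\Phi)^2/8}$. Consequently

$$\mathbb Ee^{-\Phi^2/4}\le2e^{-(\mathbb E\Phi)^2/16}\le3e^{-\|F\|_F^2/96}.$$

Markov's inequality bounds the required probability by $3e^{-\|F\|_F^2/192}$. Undoing the scaling proves the lemma. ∎

### C.2 Proofs of the Deviation and RE Bounds

**Proof of Proposition 3.** By (6), each entry of $X'w$ equals $\eta'F_1'F_2\eta$, where $F_1$ and $F_2$ have norm at most $C$ and rank at most $T$. Hence $\|F_1'F_2\|\le C$ and $\|F_1'F_2\|_F\le C\sqrt T$.

Apply Fact 1 with $t=C'\sqrt{T\log(pT)}$. By (3), both terms in the exponent exceed any prescribed multiple of $\log(pT)$ when $C'$ is large. A union bound over the $pL$ entries finishes the proof. ∎

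**Proof of Proposition 4.** The preceding argument also gives $\max_j\hat\Gamma_{jj}\le2M$ with probability at least $1-(pT)^{-3}$. On this event, $u'\hat\Gamma u\le2Mn\|u\|_2^2$ for every $u$ with at most $n$ nonzero entries.

A unit vector $v\in\mathbb R^{pL}$ has $\|v\|_{\rm lag}\le\sqrt L$. Set $\alpha=m/384$. Lemma 1 and (6) give

$$\mathbb P(v'\hat\Gamma v\le4\alpha)\le3e^{-cT/L}.$$

Let $n=\lfloor c'/(L\varepsilon)\rfloor$, which is at least $1$ by (3). Take a net of radius $\sqrt{\alpha/(2Mn)}$ in the unit sphere of each coordinate subspace of dimension $\min(n,pL)$. Together these nets have at most $e^{Cn\log(pT)}$ points. For small $c'$, all of them satisfy $v'\hat\Gamma v>4\alpha$, except with probability $3e^{-cT/(2L)}\le(pT)^{-3}$.

On both events, the triangle inequality for $\|\hat\Gamma^{1/2}\cdot\|_2$ gives $u'\hat\Gamma u\ge\alpha\|u\|_2^2$ for all $n$-sparse $u$.

We extend this to all vectors by the sampling argument of [21, 18]. Given $v$ with $\|v\|_1=1$, average $n$ independent vectors that equal $\mathrm{sign}(v_j)e_j$ with probability $|v_j|$. The average $u$ is $n$-sparse and has mean $v$. Taking expectations over $u$ alone,

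$$\alpha\|v\|_2^2\le\alpha\mathbb E\|u\|_2^2\le\mathbb Eu'\hat\Gamma u\le v'\hat\Gamma v+2M/n .$$

By homogeneity, this is RE$(\alpha,2M/n)$. ∎

### C.3 Proof of Theorem 2

Let $r$ be the least nonnegative integer with $\kappa^{2r}\le D^r\varepsilon$. Since $\kappa^2=D^{-\nu}$, we have

$$1\le r\le C\log T,\qquad D^r\varepsilon\le D\varepsilon^{\nu/(\nu+1)}.$$

Put $\omega=1$ in case (a) and $\omega=r+1$ in case (b).

Fix $i$. Let $\beta$ be the restriction of $\theta_i^*$ to the ball in Proposition 1 or the set in Proposition 2. Its lags are at most $L$ for $T\ge T_0$, and $\|\beta\|_{\rm lag}\le C_1$. It has $k\le C\omega D^r$ nonzero entries, and

$$\|\theta_i^*-\beta\|_2^2\le C\omega D^r\varepsilon .$$

Let $w=Y_{:i}-X\beta$ and $h=\mathbb EX'w/T$. The residual of $\theta_i^*$ is uncorrelated with the regressors, so $h$ is a subvector of $\Sigma(\theta_i^*-\beta)$. Thus $\|h\|_2\le b:=M\|\theta_i^*-\beta\|_2$. For a large enough $\Lambda_0\ge1$, Proposition 3 gives $\|X'w/T-h\|_\infty\le\lambda/4$.

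With $\tau=CL\varepsilon$ from Proposition 4,

$$\tau(\sqrt k+b/\lambda)^2\le C\omega L\,\varepsilon^{\nu/(\nu+1)}.$$

This is at most $\alpha/32$ for $T\ge T_0$, because $\varepsilon\le T^{-3/4}$. Theorem 1 and the triangle inequality give $\|\hat\theta_i-\theta_i^*\|_2^2\le C\Lambda^2\omega D^r\varepsilon$. A union bound over $i$ completes the proof. ∎

### C.4 Proof of Theorem 3

Put $c_2=\nu/(2\nu+2)$. Let $r$ be the least nonnegative integer with

$$T\kappa^{2r}\le(c_2/8)D^r\log p,$$

and set $n=D^r$. Then $r\ge1$, $n\le Cp^{1/(\nu+1)}$ and $\kappa^{2r}\ge c\varepsilon^{\nu/(\nu+1)}$. For $T\ge T_0$, the integer $q=\lfloor(p-1)/n\rfloor$ satisfies $\log(q/4)\ge c_2\log p$.

*Construction.* The observed series are a target $y$, which is series 1, and $p-1$ independent standard Gaussian white noises $x$. Form $n$ disjoint groups of $q$ noises. Each $a\in[q]^n$ selects one series from each group.

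Make the selected series the leaves of a $D$-ary tree of depth $r$ with root $y$. All other nodes of the tree are omitted. Each non-leaf series equals $\kappa/\sqrt D$ times the sum of its children at the previous time, plus a standard Gaussian shock.

The rows of $A$ have disjoint supports, so $\|A\|=\kappa$ and Assumption 3′ holds. Example 1, with $D$ coefficients per equation and one occurrence per series, gives Assumption 3 with $C_0=4$.

Unrolling the tree gives $y_t=\beta_a'x_{t-r}+\zeta_t$. Here $\beta_a$ equals $\kappa^r/\sqrt n$ on the selected series and zero elsewhere. Each shock reaches the root at only one time. So the $\zeta_t$ are iid Gaussian and independent of $x$, with a variance that is at least $1$ and does not depend on $a$. Thus $\theta_1^*$ is $\beta_a$ placed at lag $r$.

*Testing.* A Hamming ball of radius $n/2$ in $[q]^n$ has at most $2^nq^{n/2}$ points. Greedy selection gives a set $\mathcal A$ of at least $(q/4)^{n/2}$ points with pairwise distances at least $n/2$. For distinct $a,a'\in\mathcal A$, we have $\|\beta_a-\beta_{a'}\|_2^2\ge\kappa^{2r}$. Also $\log|\mathcal A|\ge4T\kappa^{2r}$.

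Reveal $r$ extra initial values of $x$, which can only help the estimator. The Kullback–Leibler divergence of each model from the one with $\beta=0$ is then at most $(T+L)\kappa^{2r}/2\le T\kappa^{2r}$.

By Fano's inequality, any rule for identifying a uniformly drawn $a\in\mathcal A$ fails with probability at least $3/4-\log2/\log|\mathcal A|\ge1/2$. An estimate with squared error below $\kappa^{2r}/4$ identifies $a$, so the theorem follows. ∎

## Appendix D. Proofs for the Average Error

### D.1 Proof of Theorem 4

Let $j$ be the least nonnegative integer with $\kappa^{4j}\le D^j\varepsilon$. Put $\delta^2=pD^j\varepsilon$, so that $\delta^2\le Dp\,\varepsilon^{2\nu/(2\nu+1)}$.

**Step I: Removing distant series.** Keep only the series that have a vertex within distance $j$ of $O\times\mathbb Z$. By stationarity, there are at most $n=pC_0D^j$ of them. Let $\tilde\Omega$ be the principal submatrix of $\Omega$ on these series, at all times.

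Each entry of $\Theta^{(2j)}(\Omega)$ is a sum over walks of length at most $2j$, with loops allowed and both ends in $O\times\mathbb Z$. Every vertex of such a walk is within distance $j$ of an end. So $\Theta^{(2j)}(\Omega)=\Theta^{(2j)}(\tilde\Omega)$, and (5) gives

$$\|\Theta^*-\Theta(\tilde\Omega)\|\le C\kappa^{2j}.$$

**Step II: A finite list.** Consider all symmetric, time invariant operators on at most $n$ series, the first $p$ of which are observed. Require spectrum in $[1/M,1/m]$, time bandwidth $d$, and at most $C_0D$ nonzero entries per row. After relabeling, $\tilde\Omega$ is one of them.

Group these operators by their support and their entries rounded to multiples of $1/T$. There are at most $e^{Cn\log(pT)}\le e^{CT\delta^2}$ groups. Choose one operator from each group, apply (4), and truncate at lag $L$. Call the resulting list $\mathcal F$. By the proof of Proposition 1, its members satisfy $\|\Theta\|_{\rm lag}\le C_1$.

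By the Schur test, two operators in one group differ by at most $C_0D/T$ in operator norm. The map (4) is Lipschitz in that norm, with constant $M+M^2/m$. By (5), truncation costs at most $C\kappa^{\lfloor L/d\rfloor}\le1/T$. Since there are $p$ columns, some $\Theta^\circ\in\mathcal F$ has

$$\|\Theta^\circ-\Theta^*\|_F^2\le Cp(\kappa^{4j}+T^{-2})\le C\delta^2.$$

**Step III: Least squares.** Let $\tilde\Theta$ minimize $\mathcal L(\Theta)=\|Y-X\Theta\|_F^2/T$ over $\mathcal F$. Fix $\Theta\in\mathcal F$, put $\Delta=\Theta-\Theta^\circ$, and suppose $\|\Delta\|_F\ge C'\delta$. Then

$$\mathcal L(\Theta)-\mathcal L(\Theta^\circ)=T^{-1}\langle X\Delta,\ X\Delta-2(Y-X\Theta^\circ)\rangle=\eta'Q\eta .$$

By (6), $\|Q\|\le C/T$ and $\|Q\|_F\le C\|\Delta\|_F/\sqrt T$. For large $C'$, the mean of this quantity is at least

$$m\|\Delta\|_F^2-2M\|\Delta\|_F\|\Theta^*-\Theta^\circ\|_F\ge\tfrac m2\|\Delta\|_F^2 .$$

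Fact 1 with $\gamma=2$ gives $\mathbb P\{\mathcal L(\Theta)\le\mathcal L(\Theta^\circ)\}\le2e^{-cC'^2T\delta^2}$.

Take a union bound over $\mathcal F$, and note that $T\delta^2\ge\log(pT)$. For large $C'$, we get $\|\tilde\Theta-\Theta^\circ\|_F\le C'\delta$ with probability at least $1-(pT)^{-1}$. Step II and the triangle inequality finish the proof. ∎

### D.2 Proof of Theorem 5

Suppose such an estimator exists. Choose $\xi>0$ with

$$1-\vartheta<\xi<\min\{1/2,1/(\nu+1)\},$$

and put $k=\lfloor T^\xi\rfloor$. Let $n_1=\lceil\log_2(2k)\rceil$, $n_2=\lceil\log_2\log T\rceil$ and $b_l=\lfloor l\log_2D\rfloor$. Let $r$ be the least integer with $b_r\ge n_1+2n_2$, so that $D^r\le Ck\log^2T$. Finally, set

$$\sigma^2=\sum_{l=0}^r\kappa^{2l},\qquad\mu=\frac1{\log T},\qquad a=\frac{\sigma\mu}{3\sqrt T}.$$

**Step I: Hidden Hadamard networks.** A *cluster* consists of inputs $I$ and outputs $J$, with $|I|+|J|=2k$, and a label $\ell(\cdot)\in\{0,1\}^{n_1}$ for each member. Its inputs $x_i$ are independent standard Gaussian white noises. Its outputs are

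$$y_{j,t}=a\sum_{i\in I}(-1)^{\ell(i)\cdot\ell(j)}x_{i,t-r-1}+\sigma\zeta_{j,t},\tag{7}$$

where the $\zeta_{j,t}$ are iid standard Gaussian and independent of $x$. Call a cluster *good* if $|I|,|J|\ge k/2$ and no label occurs more than $2^{n_2}$ times. We claim that, for large $T$, every good cluster is the observed part of a VAR in our class.

Take layers $Z^{(0)},\dots,Z^{(r)}$, each indexed by words in $\{0,1\}^{b_r}$. Give input $i$ the word $(\ell(i),s_i,0)$ and output $j$ the word $(\ell(j),0,s_j)$, padded with zeros. Here the three blocks have lengths $n_1,n_2,n_2$, and $s_i,s_j$ distinguish members with the same label. The inner product of these two words is $\ell(i)\cdot\ell(j)$.

Layer $0$ is standard Gaussian white noise, with $a_0x_{i,t-1}$ added at the word of each input $i$, where $a_0=a2^{b_r/2}\kappa^{-r}$. For $l\ge1$, set

$$Z_t^{(l)}=\kappa U_lZ_{t-1}^{(l-1)}+\eta_t^{(l)},$$

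where $U_l$ is the orthogonal Hadamard transform on bits $b_{l-1}+1,\dots,b_l$. Observe only the inputs and the output words of layer $r$.

The product $U_r\cdots U_1$ has entries $2^{-b_r/2}(-1)^{w\cdot w'}$. By orthogonality, the accumulated noise in layer $r$ is white with covariance $\sigma^2I$. This gives (7).

Moreover, $a_0^2\le CT^{-1}(k\log^2T)^{1+\nu}\to0$. So the columns of the transition matrix are orthogonal and have norm at most $\kappa$, and Assumption 2 holds.

Since $B'B$ is diagonal, each component of the partial correlation graph is a copy of part of the layered network. Regard the inputs as layer $-1$. A walk spanning $h$ consecutive layer transitions can change at most $h\log_2D+1$ bits. Suppose its endpoints are $u$ layers apart, and it overshoots them by $e_1$ and $e_2$ layers on the two sides. Its length is then at least $u+2e_1+2e_2$. A ball of radius $\rho$ therefore has at most

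$$\sum_{e_1,e_2\ge0}\ \sum_{0\le u\le\rho-2e_1-2e_2}2\cdot2D^{u+e_1+e_2}\le8D^\rho\sum_{e_1,e_2\ge0}D^{-e_1-e_2}\le32D^\rho$$

vertices. This proves the claim. Independent unions of good clusters, together with white noises of variance $1$ or $\sigma^2$, also belong to the class.

**Step II: From a graph to a time series.** Split the $2T$ vertices into a left and a right half. Under the alternative, let $I$ and $J$ be the clique vertices in the two halves. Give all vertices independent uniform labels.

Convert each left-right adjacency bit to a real number by rejection sampling, with at most $T$ trials. Propose $z\sim N(0,1)$ and let $\pi(z)=\min\{1,\frac12e^{\mu z-\mu^2/2}\}$. Accept with probability $\pi(z)$ if the bit is $1$, and with probability $1-\pi(z)$ otherwise.

The minimum is active only when $z>(\log2)/\mu$. Up to total variation $e^{-c\log^2T}$, a bit equal to $1$ therefore becomes $N(\mu,1)$, and a fair bit becomes $N(0,1)$.

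Multiply entry $(i,j)$ by $(-1)^{\ell(i)\cdot\ell(j)}$. Under the alternative, up to total variation $o(1)$, the resulting matrix is $W=\mu S+\Xi_0$. Here $S_{ij}=(-1)^{\ell(i)\cdot\ell(j)}1\{i\in I,j\in J\}$, and $\Xi_0$ has iid standard Gaussian entries.

Draw independent $(T+L)\times T$ standard Gaussian matrices $\mathsf X$ and $\Xi_1$. With probability $1-o(1)$, $\|\mathsf X\|\le3\sqrt T$; otherwise stop and declare that there is no clique. Set

$$\mathsf Y=\sigma\Big\{\frac{\mathsf XW}{3\sqrt T}+R\,\Xi_1\Big\},\qquad RR'=I-\frac{\mathsf X\mathsf X'}{9T},$$

where $R$ is a Cholesky factor. Given $\mathsf X$ and $S$, the matrix $\mathsf Y$ is $a\mathsf XS$ plus iid $N(0,\sigma^2)$ noise.

Read corresponding rows as $(x_{t-r-1},y_t)$ for $1-L\le t\le T$. Discard the first $r+1$ input rows and append $r+1$ fresh ones. The result is the cluster (7) together with independent white noises.

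Let $q=\lfloor T/k\rfloor$. Simulate $q-1$ further independent clusters, with sizes and labels distributed as those of $(I,J)$ under the alternative. Add white noises of variance $1$ and $\sigma^2$ until there are exactly $3T$ series of each of the types $x$ and $y$. Permute the series of each type uniformly, and run the estimator.

**Step III: The test.** For each right vertex $j$, let $\hat I_j$ be the set of left vertices whose estimated coefficient in equation $j$, at lag $r+1$, has absolute value at least $a/2$. Let $\hat J_j$ be the set of right vertices adjacent to at least $3/4$ of $\hat I_j$. Declare a clique if $|\hat I_j|,|\hat J_j|\ge k/4$ for some $j$. The whole procedure takes polynomial time.

Under the null, a declaration requires two sets of sizes $u,v\ge k/4$ with edge density at least $3/4$ between them. By Hoeffding's inequality, this has probability at most

$$\sum_{k/4\le u,v\le T}T^{u+v}e^{-uv/8}=o(1).$$

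Under the alternative, we may work with the exact Gaussian law from Step II, at a cost of $o(1)$. Each cluster fails to be good with probability at most $2e^{-k/4}+2^{n_1}/(2^{n_2})!=o(1/T)$. So, with probability at least $2/3-o(1)$, all clusters are good and the total squared error is at most $pT^{-\vartheta}$. Call this event $\mathcal G$.

The $q$ clusters are iid and uniformly placed, and the estimator sees only the data. By symmetry,

$$\mathbb E\Big[1_{\mathcal G}\sum_{j\in J}\|\hat\Theta_{:j}-\theta_j^*\|_2^2\Big]\le\frac{pT^{-\vartheta}}q\le12kT^{-\vartheta}.$$

By Markov's inequality, with probability at least $2/3-o(1)$, the event $\mathcal G$ holds and some $j\in J$ has squared error at most $T^{-\vartheta}\log T$. For this $j$,

$$|\hat I_j\,\triangle\,I|\le4a^{-2}T^{-\vartheta}\log T=O(T^{1-\vartheta}\log^3T)=o(k).$$

Hence $|\hat I_j|\ge k/4$ and $J\subseteq\hat J_j$, so the test declares a clique. Its two error probabilities sum to at most $1/3+o(1)$, contradicting the planted clique hypothesis. ∎
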